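# The Limits of Malicious Node Detection via Ranking: Sharp Rates under Blind Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

MANDERA screens the nodes of a federated system using only the coordinate-wise ranks of their updates. We determine how much any detector of this kind can achieve when benign updates are IID with independent, continuously distributed coordinates. Attacks are blind: the $n_0=\varepsilon n<n/2$ malicious nodes may collude and know the benign distribution, but they never see the $n_1=n-n_0$ benign updates. We study the minimax fraction of the $p$ coordinates in which an arbitrarily large positive value reaches the aggregate, counting the removal of a benign node as total failure. For $\log n\ll\log p\ll n$, this fraction is
$$(4+o(1))\,\frac{\sqrt\varepsilon\,\operatorname{artanh}\sqrt\varepsilon}{\log p}.$$
For fixed $n,n_0$ and $p\to\infty$, it converges to the positive limit $n_0/[(\lfloor n_1/2\rfloor+1)(\lceil n_1/2\rceil+n_0)]$. The lower bounds come from explicit attacks built on Gauss–Radau quadrature. One detector attains both bounds without knowing $n_0$, in time exponential in $n$.

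## 1 Introduction

In federated learning, a server trains a model by averaging updates computed on many local nodes. It cannot inspect the local data, so a few malicious nodes can damage the model by submitting false updates.

One family of defenses replaces the average with a robust rule (Blanchard et al., 2017; Yin et al., 2018). Another removes suspicious nodes and averages the rest. MANDERA (Zhu et al., 2021) belongs to the second family. It ranks the nodes in every coordinate and clusters them by the mean and variance of their ranks. Its guarantees concern specific attacks, such as Gaussian noise and sign flipping, as the dimension $p$ grows. Its authors suggest two extensions: using higher rank moments, and combining secure ranking with secure aggregation so that no individual update is revealed.

These suggestions raise the question of what the best function of the ranking matrix can achieve. An attacker who sees the benign updates has an easy strategy. It imitates benign nodes and enlarges its entry wherever it already holds first place. This corrupts an expected fraction $\varepsilon=n_0/n$ of the coordinates and changes no rank.

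Secure ranking removes that strategy, because the attacker must commit to its values blindly. A blind attacker who simply inserts huge values takes first place too often. One might therefore expect that, for fixed $n$, only a fraction of order $p^{-1/2}$ can be corrupted unnoticed. We show that the true fraction decays only like $1/\log p$, and eventually stops decaying.

Earlier attacks hide within the spread of the benign updates (Baruch et al., 2019) or are optimized against a given rule (Fang et al., 2020). Attacks on federated rank learning (Chen et al., 2026) concern a different protocol, in which each client ranks model edges. We know of no earlier sharp bound on the corrupted fraction over all detectors that use MANDERA's ranking matrix.

The closest mathematical work concerns binomial mixtures. Tian et al. (2017) and Vinayak et al. (2019) estimate a mixing distribution, and Kania et al. (2025) test it. They obtain Wasserstein rates, up to constants or logarithms, that saturate once the sample size is exponential in the number of trials. Our problem reduces to bounding an atom at an endpoint, which those rates do not determine. We borrow moment matching from this literature, and the extremal property of Radau quadrature from classical moment theory (Karlin & Studden, 1966). The use of complex analysis for such problems follows Polyanskiy et al. (2017) and Jana et al. (2020). The latter use Laguerre polynomials to obtain an inverse logarithmic rate, up to constants, for profile estimation.

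This paper makes four contributions. **(1)** We construct a blind attack that corrupts a fraction of order $\varepsilon/n$ of the coordinates and evades every rank-based detector, however large $p$ is. **(2)** We construct a second attack, tuned to $p$, that reaches order $\varepsilon/\log p$ when $p$ is at least polynomial in $n$. **(3)** We give a detector with a guarantee against all blind attacks, including those with arbitrary dependence across malicious nodes and coordinates. **(4)** We show that the bounds match, including the constant, when $\log n\ll\log p\ll n$ and when $p\to\infty$ with $n$ fixed. All results assume independent benign entries, identically distributed within each coordinate.

## 2 Attack and Defense Formalization

### 2.1 Notations

The benign set $\mathcal I_b$ has $n_1$ nodes and the malicious set $\mathcal I_m$ has $n_0$ nodes, where $n=n_0+n_1$ and $1\le n_0<n/2$. Write $\varepsilon=n_0/n$. The message matrix is $M\in\mathbb R^{n\times p}$, and $R$ contains its column-wise ranks, with rank 1 for the largest entry. Logarithms are natural.

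We assume throughout that the benign entries are independent, and that those in column $j$ share a continuous, strictly increasing distribution function $F_j$ on $\mathbb R$. This includes the independent Gaussian model adopted in the revised version of Zhu et al. (2021). Define the *score*
$$X_{i,j}=-\log F_j(M_{i,j}).$$
Benign scores are IID $\mathrm{Exp}(1)$. A smaller score means a larger message and an earlier rank.

**Definition 1** (Blind attack). *A blind attack chooses $\mathcal I_m$ and draws the malicious rows from any joint distribution, independently of the benign rows. That distribution may depend on $F_1,\dots,F_p$.*

**Definition 2** (Minimax corrupted fraction). *A rank-based detector is a possibly randomized map from $R$ to a set $S$ of retained nodes. Column $j$ is corrupted at level $B$ if $M_{i,j}\ge B$ for some $i\in S\cap\mathcal I_m$. The loss $L_B$ is the fraction of corrupted columns if $\mathcal I_b\subseteq S$, and is 1 otherwise. Set*
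$$\Lambda(n,n_0,p)=\lim_{B\to\infty}\ \inf_{\text{detectors}}\ \sup_{\text{blind attacks}}\mathbb E L_B .$$

The limit exists by monotonicity. Our lower bounds also have a version for detectors that discard benign nodes without penalty (Lemma 2).

### 2.2 Behaviour of ranks under leader attacks

**Definition 3** (Leader attack). *Let $\nu$ be a probability measure on $[0,\infty]$. Independently in each column, draw $x\sim\nu$ and choose a malicious node uniformly as the leader. The leader receives score $x$. Each other malicious node $i$ receives score $x+E_i$, with independent $E_i\sim\mathrm{Exp}(1)$.*

The endpoints are idealizations. At $x=0$ the leader sends $+\infty$. At $x=\infty$ the malicious nodes come last, ordered by their offsets from $x$. Replacing $0$ by $\delta$ and $\infty$ by $1/\delta$ gives a blind attack with finite messages. As $\delta\to0$, its ranking matrix agrees with the idealized one with probability tending to 1, and the leader's message at $x=\delta$ eventually exceeds any fixed $B$. Lower bounds for idealized attacks therefore hold for the supremum over attacks with finite messages.

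Let $T$ count the benign nodes ranked before the leader. Its law is
$$Q_\nu(t)=\int\binom{n_1}{t}(1-e^{-x})^t(e^{-x})^{n_1-t}\,\nu(dx),\qquad 0\le t\le n_1. \tag{1}$$
Write $P_f$ for $Q_\nu$ when $\nu$ is exponential with rate $f$. This is the law of the number of benign nodes preceding the first of $f$ other nodes in a uniformly random ordering.

**Lemma 1.** *Under a leader attack the columns of $R$ are IID, and the $\chi^2$ divergence of each from a uniform permutation is $\chi^2(Q_\nu\|P_{n_0})$.*

*Proof.* Given $x$ and $T=t$, the first $t$ places hold a uniform ordered selection of benign nodes, and the next holds a uniform malicious node. By memorylessness, the remaining nodes follow in uniform order. Thus the law of the ordering given $T$ does not depend on $\nu$. For $\nu=\mathrm{Exp}(n_0)$, all $n$ scores are IID and the ordering is uniform. The likelihood ratio is therefore $Q_\nu(T)/P_{n_0}(T)$. ∎

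Call an attack *$\gamma$-hidden* if the law of $R$ is within total variation distance $\gamma$ of its law when all nodes are benign.

**Lemma 2.** *Suppose a leader attack is $\gamma$-hidden and $w=\nu(\{0\})\le1/2$. If $\mathcal I_m$ is chosen uniformly at random, every rank-based detector satisfies*
$$\mathbb E[\text{fraction of corrupted columns}]\ge w\left(\frac{\mathbb E|S|}{n}-2\gamma\right)-\sqrt{\frac{n_0}{p}}. \tag{2}$$
*Moreover, $\Lambda(n,n_0,p)\ge(1-2\gamma)w-\sqrt{n_0/p}$.*

Appendix A gives the proof. Up to the error terms, (2) says that a detector does no better than removing nodes at random. The attacker thus wants a large atom at zero while keeping $Q_\nu$ close to $P_{n_0}$. The following classical result supplies such measures (Szegő, 1975; Gautschi, 2004).

**Lemma 3** (Gauss–Radau quadrature). *Let $W$ be a positive weight with finite moments on an interval with finite endpoint $b$. Let $\pi_l$ be its orthonormal polynomials, and put*
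$$\kappa=\Big(\sum_{l=0}^m\pi_l(b)^2\Big)^{-1},\qquad q=\kappa\sum_{l=0}^m\pi_l(b)\pi_l.$$
*Then $q(b)=1$ and $\int q^2W=\kappa$. There is a positive measure $\mu$, with mass $\kappa$ at $b$ and $m$ further atoms at the interior zeros of $q$, that has the same moments as $W$ up to degree $2m$. In particular:*

- *For $W(u)=u^{\beta-1}$ on $[0,1]$ and $b=1$, we have $\pi_l(1)^2=2l+\beta$ and $\kappa=1/((m+1)(m+\beta))$.*
- *For $W(x)=e^{-\alpha x}$ on $[0,\infty)$ and $b=0$, we have $\kappa=1/(\alpha(m+1))$, $q(x)=L_m^{(1)}(\alpha x)/(m+1)$, and $\int xq^2W=\kappa/\alpha$. Here $L_m^{(1)}$ is the generalized Laguerre polynomial.*

### 2.3 Behaviour of malicious nodes under the Jacobi attack

By (1), the ranks reveal only the first $n_1$ moments of $u=e^{-x}$. Our first attack matches all of them.

**Definition 4** (Jacobi attack). *Write $n_1=2m+s$ with $s\in\{0,1\}$, and let $\mu$ be the Radau measure for $u^{n_0+s-1}$ on $[0,1]$. The Jacobi attack is the leader attack in which $u=e^{-x}$ has law $n_0u^{-s}\mu(du)$, with any remaining probability placed at $u=0$.*

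**Theorem 1.** *The idealized Jacobi attack is well defined and is $0$-hidden for every $p$. Its atom at $x=0$ is*
$$w_\infty(n,n_0)=\frac{n_0}{(\lfloor n_1/2\rfloor+1)(\lceil n_1/2\rceil+n_0)}.$$

The proof is in Appendix B. The whole ranking matrix has its attack-free law. Consequently, neither higher moments nor correlations between nodes can reveal this attack.

### 2.4 Behaviour of malicious nodes under the Laguerre attack

With finitely many columns, the attacker can afford a small mismatch in exchange for a much larger atom.

**Definition 5** (Laguerre attack). *Let $m\ge1$ and $\alpha=\sqrt{nn_0}$, and let $\mu$ be the Radau measure for $e^{-\alpha x}$. The Laguerre attack of order $m$ is the leader attack with $\nu(dx)\propto e^{(\alpha-n_0)x}\mu(dx)$.*

**Theorem 2.** *Let $0<\gamma\le1/3$, and suppose that*
$$(4m+2)\operatorname{artanh}\sqrt\varepsilon\ \ge\ \log\frac{6000\,(m+1)^2n^3p}{n_0\gamma^2}. \tag{3}$$
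*Then the Laguerre attack of order $m$ is $\gamma$-hidden, and*
$$\Big(1-\frac{\gamma}{\sqrt p}\Big)\frac{\sqrt\varepsilon}{m+1}\le\nu(\{0\})\le\frac12.$$

The proof is in Appendix C. The attack imitates an exponential law of rate $n_0$, but its quadrature uses the rate $\sqrt{nn_0}$. This choice produces the sharp constant.

### 2.5 Malicious node detection for all blind attacks

Under a blind attack, exchanging two benign labels leaves the law of $R$ unchanged. Our detector keeps the nodes that appear exchangeable with a majority.

For disjoint sets of nodes $A\ne\emptyset$ and $A'$, and $0\le t<n$, let $E(A,A',t)$ be the set of orderings in which exactly $t$ members of $A'$ precede the first member of $A$. These events form a family $\mathcal E$ of size at most $n3^n$ that is closed under relabelling. Put
$$\tau=\sqrt{\frac{\log(2n3^np)}{p}},\qquad \eta_p=11n^{3/2}\tau .$$

---

**Algorithm 1** Malicious node detection via exchangeability

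**Input:** The ranking matrix $R$, with ties broken by node index.

1. For each $E\in\mathcal E$, compute the fraction $\hat P(E)$ of columns lying in $E$.
2. Call $i$ and $i'$ compatible if $\big|\hat P(E)^{1/2}-\hat P((i\,i')E)^{1/2}\big|\le2\tau$ for all $E\in\mathcal E$, where $(i\,i')$ swaps the two labels.

**Output:** The set $S$ of nodes compatible with more than $n/2$ nodes, counting themselves.

---

Let $H(Q,P)=\|\sqrt Q-\sqrt P\|_2$ be the Hellinger distance, and define
$$\omega_f(\eta)=\sup\{\nu(\{0\}):H(Q_\nu,P_f)\le\eta\},\qquad g(\varepsilon)=\sqrt\varepsilon\,\operatorname{artanh}\sqrt\varepsilon,$$
where $\nu$ ranges over probability measures on $[0,\infty]$.

**Theorem 3.** *Under every blind attack, Algorithm 1 retains all benign nodes with probability at least $1-1/p$. It satisfies*
$$\lim_{B\to\infty}\ \sup_{\text{blind attacks}}\mathbb EL_B\le\max_{1\le f\le n_0}\omega_f(\eta_p)+\frac1p.$$

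**Lemma 4.** *Let $1\le f\le n_0$.*

*(a) We have $\lim_{\eta\downarrow0}\omega_f(\eta)\le w_\infty(n,n_0)$.*

*(b) If $e^{-n_1/16}\le\eta<1/(4n)$ and $N=n_1-2\sqrt{n_1\log(1/\eta)}$, then*
$$\omega_f(\eta)\le\Big(1+\frac{34}{\sqrt n}\Big)\frac{2\,g\big(f/(f+N)\big)}{\log\big(1/(4n\eta)\big)}.$$

These results are proved in Appendices D and E.

### 2.6 The minimax corrupted fraction

Combining the attacks with the detector gives our main result, proved in Appendix F.

**Theorem 4.** *Under the assumptions of Section 2.1:*

*(a) Let $n\to\infty$ with $p\ge n^8$ and $\log p=o(n)$. Uniformly in $1\le n_0<n/2$,*
$$(4-o(1))\frac{g(\varepsilon)}{\log(pn^{10})}\le\Lambda(n,n_0,p)\le(4+o(1))\frac{g(\varepsilon)}{\log(p/n^7)}.$$
*In particular, if also $\log p/\log n\to\infty$, then*
$$\Lambda(n,n_0,p)=(4+o(1))\frac{\sqrt\varepsilon\,\operatorname{artanh}\sqrt\varepsilon}{\log p}.$$

*(b) For all sufficiently large $n$, all $1\le n_0<n/2$ and all $p\ge n^8$, the value $\Lambda(n,n_0,p)$ lies between two absolute positive multiples of $\varepsilon/\min\{\log p,n\}$.*

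*(c) For fixed $n$ and $n_0$, we have $\lim_{p\to\infty}\Lambda(n,n_0,p)=w_\infty(n,n_0)$.*

*Algorithm 1 attains each upper bound.*

**Remark.** When $\log n\ll\log p\ll n$, halving the corrupted fraction requires squaring the number of columns, to first order in the exponent. Concatenating the columns of polynomially many (in $n$) independent epochs does not even change the leading constant.

## 3 Numerical Illustration

Zhu et al. (2021) experiment with $n=100$ nodes, and their revised version reports $p=29{,}132$ for FASHION-MNIST. Table 1 evaluates Theorem 1 at these sizes.

Table 1: Coordinates hit by the Jacobi attack when $n=100$ and $p=29{,}132$.

| Malicious nodes $n_0$ | 5 | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|
| Fraction $w_\infty$ | 0.20% | 0.40% | 0.60% | 0.81% | 1.04% | 1.28% |
| Expected number | 57 | 115 | 175 | 237 | 304 | 373 |

For $n_0=30$, condition (3) holds with $m=16$ and $\gamma=0.1$. The Laguerre attack then places arbitrarily large values in over 3.2% of the coordinates on average, which is more than 900 parameters. For every test based on $R$, the probability of detecting it exceeds the false alarm probability by at most 0.1.

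## 4 Discussion and Conclusion

The attacks require knowledge of the benign marginals, and our analysis uses independence across benign coordinates. Algorithm 1 takes time exponential in $n$, and we do not know whether a polynomial-time detector attains the same constant. Theorem 4 does not give the leading constant when $\log p$ is comparable to $\log n$ or to $n$.

We counted large positive entries. If both signs are counted, the lower bounds remain valid. The upper bounds at most double, since one can run Algorithm 1 on both orientations of the ranks and intersect the outputs.

The lower bounds concern removing nodes on the basis of ranks and averaging the rest. They do not apply to rules that also clip or trim individual entries. They show that such a step is needed even when the attacker sees no benign update: every rank-based detector that keeps the benign nodes admits unbounded values in a fraction of order $\varepsilon/\min\{\log p,n\}$ of the coordinates, in the range of Theorem 4(b).

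## Ethics Statement

The attacks identify a limitation of a class of defenses. Bounding the magnitude of accepted entries limits their effect.

## Reproducibility Statement

No training experiments were run. The numbers in Section 3 follow from the formulas in Theorems 1 and 2.

## A Proof of Lemma 2

Let $V_i$ be the fraction of columns in which $x=0$ and the leader is $i$. Then $\mathbb EV_i=w/n_0$ and $\operatorname{Var}V_i\le1/(n_0p)$. Hence $D=\sum_{i\in\mathcal I_m}|V_i-w/n_0|$ has mean at most $\sqrt{n_0/p}$. The corrupted fraction is at least
$$\sum_{i\in S\cap\mathcal I_m}V_i\ge w\frac{|S\cap\mathcal I_m|}{n_0}-D.$$

Consider a reference experiment in which $R$ has its attack-free law and is independent of $\mathcal I_m$. The laws of $(\mathcal I_m,S)$ in the two experiments differ by at most $\gamma$ in total variation. The variable $|S\cap\mathcal I_m|/n_0-|S|/n$ lies in $[-1,1]$ and has reference mean zero. Its true mean is thus at least $-2\gamma$, which proves (2).

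Next, let $G=2w$ if $\mathcal I_b\not\subseteq S$, and $G=w|S\cap\mathcal I_m|/n_0$ otherwise. Then $L_B\ge G-D$ and $0\le G\le2w$. Condition on $S$ in the reference experiment. If $S$ contains every node, then $G=w$. Otherwise a given missing node is benign with probability $n_1/n>1/2$, so $G$ has conditional mean at least $w$. The true mean of $G$ is therefore at least $w-2w\gamma$. Some fixed $\mathcal I_m$ causes at least the average loss, which proves the second claim. ∎

## B Proof of Theorem 1

We first record a comparison that is also used in Appendix C. In Lemma 3, suppose that $\varphi$ is smooth and $(x-b)\varphi^{(2m+1)}(\xi)\ge0$ for all interior points $x,\xi$. Then
$$\int\varphi\,d\mu\le\int\varphi W. \tag{4}$$
Indeed, let $\tilde\varphi$ be the Hermite interpolant of degree at most $2m$ that matches $\varphi$ at $b$ and matches $\varphi,\varphi'$ at the interior atoms $x_i$. The remainder formula gives
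$$\varphi(x)-\tilde\varphi(x)=\frac{\varphi^{(2m+1)}(\xi)}{(2m+1)!}(x-b)\prod_{i=1}^m(x-x_i)^2\ge0.$$
Thus $\int\varphi\,d\mu=\int\tilde\varphi\,d\mu=\int\tilde\varphi W\le\int\varphi W$.

If $s=0$, the measure $n_0\mu$ has mass 1. If $s=1$, applying (4) to $\varphi(u)=1/u$ shows that $n_0u^{-1}\mu$ has mass at most 1. So the attack is well defined.

For $1\le l\le n_1$ we have $0\le l-s\le2m$, and hence
$$\mathbb Eu^l=n_0\int u^{l-s}\,d\mu=\int_0^1u^l\,n_0u^{n_0-1}\,du.$$
These are the moments of $e^{-x}$ for $x\sim\mathrm{Exp}(n_0)$. By (1), $Q_\nu=P_{n_0}$, so Lemma 1 shows that the attack is $0$-hidden. Its mass at $u=1$ is $n_0/((m+1)(m+s+n_0))=w_\infty(n,n_0)$. ∎

## C Proof of Theorem 2

We use the following identity here and in Appendix E. If $a>\alpha>0$, then
$$\left|\frac{\lambda+\alpha}{\lambda-\alpha}\right|=\sqrt{\frac{a+\alpha}{a-\alpha}}=e^{\operatorname{artanh}(\alpha/a)}\quad\text{on the circle }|\lambda-a|=\sqrt{a^2-\alpha^2}. \tag{5}$$
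It holds because $|\lambda\pm\alpha|^2=2(a\pm\alpha)\operatorname{Re}\lambda$ on that circle.

Put $k=2m+1$, $\rho=e^{\operatorname{artanh}\sqrt\varepsilon}$ and $\sigma(dx)=e^{\alpha x}\mu(dx)$. Define
$$\Phi(\lambda)=\int e^{-\lambda x}\sigma(dx)-\frac1\lambda,\qquad\operatorname{Re}\lambda>0.$$

**Step 1: a bound on $\Phi$.** Moment matching gives $\Phi^{(l)}(\alpha)=0$ for $0\le l<k$. Set $c=n_0/(2k+2)<\alpha$. Applying (4) to $\varphi(x)=e^{(\alpha-c)x}$ gives $\int e^{-cx}d\sigma\le1/c$. Therefore $|\Phi|\le2/c$ on $\operatorname{Re}\lambda\ge c$. The Schwarz lemma for this half-plane yields
$$|\Phi(\lambda)|\le\frac2c\left|\frac{\lambda-\alpha}{\lambda+\alpha-2c}\right|^k\le\frac{2e}{c}\left|\frac{\lambda-\alpha}{\lambda+\alpha}\right|^k.$$
The last step uses $2c\le|\lambda+\alpha|/(k+1)$ and $(1+1/k)^k\le e$.

Let $\Gamma$ be the circle with centre $n$ and radius $r=\sqrt{nn_1}=\sqrt{n^2-\alpha^2}$. On $\Gamma$ we have $\operatorname{Re}\lambda\ge n-r\ge n_0/2\ge c$. Since $\alpha/n=\sqrt\varepsilon$, identity (5) gives
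$$K:=n_0\max_\Gamma|\Phi|\le8e(m+1)\rho^{-k}. \tag{6}$$

**Step 2: the law of $T$.** Let $\tilde\nu(dx)=n_0e^{-n_0x}\sigma(dx)$ have total mass $Z$, so that $\nu=\tilde\nu/Z$. Define $\tilde Q$ by (1) with $\tilde\nu$ in place of $\nu$, and write $P=P_{n_0}$. Expanding $(e^x-1)^t$ and applying the residue theorem gives
$$\begin{aligned}\tilde Q(t)-P(t)&=n_0\binom{n_1}{t}\sum_{l=0}^t(-1)^{t-l}\binom tl\Phi(n-l)\\&=(-1)^tn_0\binom{n_1}{t}\frac{t!}{2\pi i}\oint_\Gamma\frac{\Phi(\lambda)\,d\lambda}{\prod_{l=0}^t(\lambda-n+l)}.\end{aligned}$$
All the poles $n-l$ lie inside $\Gamma$ because $r>n_1$. Using $|\lambda-n+l|\ge r-l$, and computing $P$ from a uniform ordering, we obtain
$$|\tilde Q(t)-P(t)|\le K\prod_{l=1}^t\frac{n_1-l+1}{r-l},\qquad P(t)=\frac{n_0}{n}\prod_{l=1}^t\frac{n_1-l+1}{n-l}.$$
Consequently,
$$\frac{(\tilde Q(t)-P(t))^2}{P(t)}\le\frac n{n_0}K^2\prod_{l=1}^t\frac{(n_1-l+1)(n-l)}{(r-l)^2}.$$

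Since $2r\le n+n_1$, we have $(r-l)^2\ge(n-l)(n_1-l)$. For $t<n_1$, the product is thus at most $n_1/(n_1-t)\le n_1$ by telescoping. For $t=n_1$, the additional factor is $n_0/(r-n_1)^2\le6$, because $r-n_1\ge n_0/(1+\sqrt2)$. Summing at most $n$ terms and using (6) and (3),
$$\Xi:=\sum_t\frac{(\tilde Q(t)-P(t))^2}{P(t)}\le\frac{6n^3K^2}{n_0}\le\frac{3000(m+1)^2n^3}{n_0\rho^{2k}}\le\frac{\gamma^2}{2p}.$$

**Step 3: normalization.** Cauchy–Schwarz gives $|Z-1|\le\sqrt\Xi$, so $1/\sqrt2\le Z\le1+\gamma/\sqrt p$. Hence
$$\chi^2(Q_\nu\|P)=Z^{-2}\operatorname{Var}_P(\tilde Q/P)\le\Xi/Z^2\le\gamma^2/p.$$
By Lemma 1, the divergence for all $p$ columns is at most $e^{\gamma^2}-1$. The total variation distance is therefore at most $\frac12\sqrt{e^{\gamma^2}-1}\le\gamma$.

Finally, $\nu(\{0\})=n_0/(Z\alpha(m+1))=\sqrt\varepsilon/(Z(m+1))$. Both stated bounds follow from those on $Z$, together with $\varepsilon<1/2$ and $m\ge1$. ∎

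## D Proof of Theorem 3

Condition on the malicious rows. The columns are then independent. Let $\bar P(E)$ be the conditional mean of $\hat P(E)$.

By Hoeffding (1963, Theorem 1), an average of $p$ independent Bernoulli variables with overall mean $b$ deviates as far as $a$, in the direction of $a$, with probability at most $e^{-p\,\mathrm{kl}(a,b)}$. Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. A union bound shows that, with probability at least $1-2n3^ne^{-p\tau^2}=1-1/p$,
$$\big|\hat P(E)^{1/2}-\bar P(E)^{1/2}\big|\le\tau\quad\text{for all }E\in\mathcal E. \tag{7}$$
Assume (7) from now on.

Benign entries are almost surely involved in no ties, so $\bar P$ is invariant under swaps of benign labels. All benign pairs are therefore compatible, and $\mathcal I_b\subseteq S$.

Let $A=S\cap\mathcal I_m$ and $f=|A|$. If $f=0$, the loss is zero. Otherwise, each node of $A$ is compatible with some benign node, because $n_0<n/2$. Any two nodes of $S$ are thus joined by a path of at most three compatible pairs, so their transposition is a product of at most five compatible swaps. Every permutation $\pi$ of $S$ is then a product of at most $5n$ such swaps. Since $\mathcal E$ is closed under relabelling,
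$$\big|\hat P(\pi E)^{1/2}-\hat P(E)^{1/2}\big|\le10n\tau\quad\text{for all }E\in\mathcal E.$$

Take $E_t=E(A,\mathcal I_b,t)$. A uniformly random relabelling of $S$ makes its relative order uniform in each column. The average of $\hat P(\pi E_t)$ over $\pi$ is therefore $P_f(t)$. An average lies between its smallest and largest terms, so $|P_f(t)^{1/2}-\hat P(E_t)^{1/2}|\le10n\tau$.

Let $\nu$ be the empirical distribution of the $p$ numbers $\min_{i\in A}X_{i,j}$. For every fixed choice of $A$, we have $\bar P(E_t)=Q_\nu(t)$, and (7) covers all choices at once. Summing over at most $n$ values of $t$ gives
$$H(Q_\nu,P_f)\le11n^{3/2}\tau=\eta_p.$$
Also, $L_B\le\nu([0,\delta_B])$, where $\delta_B=\max_j(-\log F_j(B))\to0$ as $B\to\infty$.

It remains to pass to the limit. Probability measures on $[0,\infty]$ form a weakly compact set. If $\nu_l\to\nu$ weakly and $\delta_l\to0$, then
$$Q_{\nu_l}\to Q_\nu\qquad\text{and}\qquad\limsup_l\nu_l([0,\delta_l])\le\nu(\{0\}). \tag{8}$$
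The first assertion follows from continuity of the integrand in (1), and the second from the portmanteau theorem. Hence the supremum of $\nu([0,\delta_B])$ subject to $H(Q_\nu,P_f)\le\eta_p$ converges to $\omega_f(\eta_p)$. The failure of (7) adds at most $1/p$ to the expected loss. ∎

## E Proof of Lemma 4

**Part (a).** By compactness and (8), the limit is at most $\omega_f(0)$. Suppose $Q_\nu=P_f$. The Bernstein polynomials in (1) span all polynomials of degree at most $n_1$. Thus $u=e^{-x}$ has the same moments up to that degree as the density $fu^{f-1}$.

Write $n_1=2m+s$ with $s\in\{0,1\}$, and take $q$ from Lemma 3 for the weight $u^{f+s-1}$. Then
$$\nu(\{0\})\le\mathbb E\big[u^sq(u)^2\big]=\frac{f}{(m+1)(m+s+f)}\le w_\infty(n,n_0).$$

**Part (b).** Fix $\nu$ with $H(Q_\nu,P_f)\le\eta$. The hypotheses give $n_1/2\le N<n_1$.

**Step 1: reduction to Poisson mixtures.** Draw $J\sim\mathrm{Poi}(N)$. If $J\le n_1$, sample $J$ benign nodes without replacement and count how many are among the $T$ that precede the leader. Otherwise output zero. This is a Markov kernel applied to $T$.

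Given $x$, its output law is within total variation distance
$$\Pr(J>n_1)\le e^{-(n_1-N)^2/(2n_1)}=\eta^2$$
of $\mathrm{Poi}(y)$, where $y=N(1-e^{-x})$. Let $Q'$ and $P'$ be these Poisson mixtures for $x\sim\nu$ and $x\sim\mathrm{Exp}(f)$, respectively. Data processing and $H^2\le2\,\mathrm{TV}$ give
$$H(Q',P')\le\eta+2\sqrt2\,\eta\le4\eta.$$

Put $\theta=f/N$. For $x\sim\mathrm{Exp}(f)$, the density of $y$ on $[0,N]$ is
$$\theta(1-y/N)^{f-1}\le\theta e^{-\theta y}(1+2y/N)\le3\theta e^{-\theta y}. \tag{9}$$
In particular, $P'(t)\le3\theta(1+\theta)^{-t-1}$.

**Step 2: a majorant of the atom.** Set
$$\varepsilon'=\frac{\theta}{1+\theta}=\frac f{f+N},\qquad\alpha=\sqrt{\theta(1+\theta)},\qquad\rho=e^{\operatorname{artanh}\sqrt{\varepsilon'}}.$$
Then $\theta/\alpha=\alpha/(1+\theta)=\sqrt{\varepsilon'}$. Since $\varepsilon'\le2/3$, we have $\rho<4$. Let $m\ge0$ be the largest integer with $\rho^{2m+1}\le1/(n\eta)$, and put $k=2m+1$.

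Take $q$ and $\kappa$ from Lemma 3 for the weight $e^{-\alpha y}$, and define
$$\psi(y)=e^{(\theta-\alpha)y}q(y)^2.$$
As $\psi\ge0$ and $\psi(0)=1$, we have $\nu(\{0\})\le\mathbb E_\nu\psi(y)$. By (9), Lemma 3 and $\alpha N=\sqrt{f(f+N)}\ge\sqrt n/2$,
$$\mathbb E_{\mathrm{Exp}(f)}\psi(y)\le\theta\kappa\Big(1+\frac2{\alpha N}\Big)\le\theta\kappa\Big(1+\frac4{\sqrt n}\Big). \tag{10}$$

**Step 3: an unbiased estimator of $\psi$.** Write $q(y)^2=\sum_{l=0}^{2m}c_ly^l$, and define
$$\Psi(\lambda)=\sum_{l=0}^{2m}\frac{(-1)^l\,l!\,c_l}{(\lambda-\alpha)^{l+1}}.$$
For $\operatorname{Re}\lambda<\alpha$, this equals $-\int_0^\infty e^{(\lambda-\alpha)y}q(y)^2dy$. Hence $|\Psi|\le\kappa$ on the imaginary axis. The function $\Psi(\lambda)\big((\lambda-\alpha)/(\lambda+\alpha)\big)^k$ is holomorphic on the closed right half-plane and vanishes at infinity. By the maximum principle,
$$|\Psi(\lambda)|\le\kappa\left|\frac{\lambda+\alpha}{\lambda-\alpha}\right|^k,\qquad\operatorname{Re}\lambda\ge0. \tag{11}$$

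Integrating once counterclockwise around $\alpha$, define
$$h(t)=\frac1{2\pi i}\oint\Psi(\lambda)(1+\theta-\lambda)^t\,d\lambda.$$
The residue theorem gives
$$\sum_{t\ge0}h(t)\frac{e^{-y}y^t}{t!}=\frac1{2\pi i}\oint\Psi(\lambda)e^{(\theta-\lambda)y}d\lambda=\psi(y).$$

We bound $h$ using two circles centred at $1+\theta$. Both enclose $\alpha$ and lie in the right half-plane.

The first has radius 1. The map $\lambda\mapsto(\lambda+\alpha)/(\lambda-\alpha)$ sends it to a circle symmetric about the real axis. Its largest modulus is therefore attained at $\lambda=\theta$ or $\lambda=2+\theta$. The modulus is $\rho^2$ at the first point, and is smaller at the second because $\alpha/(2+\theta)<\sqrt{\varepsilon'}$. By (11),
$$\sup_t|h(t)|\le\kappa\rho^{2k}. \tag{12}$$

The second has radius $\sqrt{1+\theta}$. On it, (5) and (11) give $|\Psi|\le\kappa\rho^k$, and the Laurent expansion is $\Psi(\lambda)=\sum_{t\ge0}(-1)^th(t)(\lambda-1-\theta)^{-t-1}$. Parseval's identity yields
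$$\sum_th(t)^2P'(t)\le3\theta\sum_th(t)^2(1+\theta)^{-t-1}\le3\theta\kappa^2\rho^{2k}. \tag{13}$$

**Step 4: conclusion.** We have
$$Q'-P'=2\sqrt{P'}\big(\sqrt{Q'}-\sqrt{P'}\big)+\big(\sqrt{Q'}-\sqrt{P'}\big)^2.$$
Put $z=\eta\rho^k/\sqrt\theta$, which is at most $n^{-1/2}$ because $\theta\ge1/n$. Cauchy–Schwarz, (12) and (13) give
$$\Big|\sum_th(t)\big(Q'(t)-P'(t)\big)\Big|\le\theta\kappa\big(8\sqrt3\,z+16z^2\big)\le\frac{30\,\theta\kappa}{\sqrt n}.$$
Together with (10), this shows that $\nu(\{0\})\le(1+34/\sqrt n)\,\theta\kappa$.

Finally, $\theta\kappa=\sqrt{\varepsilon'}/(m+1)$. Maximality of $m$ and $\rho<4$ give $2(m+1)\log\rho\ge\log(1/(4n\eta))$. Therefore $\theta\kappa\le2g(\varepsilon')/\log(1/(4n\eta))$. ∎

## F Proof of Theorem 4

**Lower bounds.** Since $n_1\ge2$, we have $w_\infty\le1/2$. Theorem 1 and Lemma 2 give
$$\Lambda\ge w_\infty-\sqrt{n_0/p}. \tag{14}$$
This proves the lower bound in (c). As $w_\infty\ge\varepsilon/n$, it also proves the lower bound in (b) when $\log p>n$.

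Now suppose $n^8\le p\le e^n$. Put $a=\operatorname{artanh}\sqrt\varepsilon\in[n^{-1/2},1]$, and take
$$\gamma=\frac1n,\qquad m=\left\lceil\frac{\log(pn^{10})}{4a}\right\rceil.$$
For large $n$ we have $m+1\le n^2$. The right side of (3) is then at most $\log(6000n^9p)\le\log(pn^{10})$, so (3) holds. Theorem 2 and Lemma 2 give
$$\Lambda\ge(1-o(1))\frac{4a\sqrt\varepsilon}{\log(pn^{10})}-\sqrt{\frac{n_0}{p}}.$$
The last term is at most $n^{-7/2}$, which is $o(\varepsilon/\log p)$. This proves the remaining lower bounds in (a) and (b).

**Upper bounds.** For fixed $n$, we have $\eta_p\to0$ as $p\to\infty$. Theorem 3 and Lemma 4(a) then complete (c).

For (a) and (b), let $n$ be large and $p\ge n^8$. The term $1/p$ in Theorem 3 is $o(\varepsilon/n)$. The function $g$ is increasing, and $g(x)/x$ extends to a positive continuous function on $[0,2/3]$.

Suppose first that $\eta_p\ge e^{-n_1/16}$. By the definition of $\eta_p$, this forces $\log p\le n$. Hence
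$$(4n\eta_p)^2=\frac{1936\,n^5\log(2n3^np)}{p}\le\frac{n^7}{p}<1.$$
Lemma 4(b) gives
$$\max_{f\le n_0}\omega_f(\eta_p)\le\Big(1+\frac{34}{\sqrt n}\Big)\frac{4\,g\big(n_0/(n_0+N)\big)}{\log(p/n^7)}. \tag{15}$$
Since $N\ge n_1/2$ and $\log(p/n^7)\ge\frac18\log p$, this is $O(\varepsilon/\log p)$.

If instead $\eta_p<e^{-n_1/16}$, use monotonicity of $\omega_f$ and apply Lemma 4(b) at $\eta=e^{-n_1/16}$. This gives $O(\varepsilon/n)$ and completes (b).

Under the hypotheses of (a), $\log(1/\eta_p)\le\frac12\log p=o(n)$. The first case therefore applies, with $N=(1-o(1))n_1$. It follows that $g(n_0/(n_0+N))=(1+o(1))g(\varepsilon)$ uniformly in $n_0$, and (15) completes (a). ∎
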